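\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newcommand{\ex}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}
\title{\bf The Price of Choosing the Number of Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bandwidth of a kernel density estimate can be chosen from the data so that, at every fixed density, the risk is asymptotically within a constant factor of the best possible. We ask whether the same can be done for the number of neighbors in classification, and we show that it cannot. For every learning procedure, there is one distribution in the plane on which the best $k$-nearest neighbor rule converges faster than every power of $n$, while the procedure has excess risk of order at least $n^{-1/2}$ infinitely often.

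We also determine the order of the loss. Under a margin condition with exponent $\alpha\ge0$, a polynomial-type rate of the best rule can be attained from the data if and only if it is no faster than $(\log n/n)^{(1+\alpha)/(2+\alpha)}$. For stretched exponential rates, the best attainable rate has $\log\log n$ in place of $\log n$. A single data-driven choice of $k$, applied to the whole sample, achieves all these bounds. Its analysis rests on a distribution-free inequality, which also shows that additional data never increase the optimally tuned excess risk by more than a factor of four.
\end{abstract}

\section{Introduction}

The $k$-nearest neighbor ($k$-NN) rule is among the oldest methods of classification. It is universally consistent when $k\to\infty$ and $k/n\to0$ \citep{stone77}. Its rates of convergence under smoothness and margin conditions were studied by \citet{hall08}, \citet{chaudhuri14} and \citet{gadat16}. The best $k$ in these results depends on unknown features of the distribution, so in practice it is chosen from the data.

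For several other smoothing problems, such a choice costs almost nothing at a fixed distribution. \citet{stone84} showed that the cross-validated bandwidth of a kernel density estimate is asymptotically optimal in $L_2$ for every bounded univariate density. \citet{dl96} constructed a bandwidth whose $L_1$ risk is asymptotically at most three times the optimum for every density. For nearest neighbor regression, \citet{li87} gave conditions for the asymptotic optimality of cross-validation (CV); see also \citet{azadkia19}.

The general guarantees for classification have an additive remainder. Data splitting matches the best $k$ on the training part up to $O(\sqrt{\log n/n})$ \citep[Chapters 22 and 26]{dgl96}. Under a margin condition, the remainder improves to $O((\log n/n)^{(1+\alpha)/(2+\alpha)})$ \citep{blanchard06}. Oracle inequalities for multiple splittings were obtained by \citet{vdv06}. These results concern classifiers trained on a part of the sample. \citet{celisse18} studied leave-$p$-out estimates of the $k$-NN risk, and \citet{balsubramani19} proposed a rule that chooses $k$ separately at each query point.

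These works leave open whether the remainder is needed. Minimax lower bounds for aggregation, such as those of \citet{lecue07}, use an artificial list of classifiers and a distribution that changes with $n$. The $k$-NN rules form a specific one-parameter family, and their excess risk at a fixed distribution can be far smaller than the remainder. One might therefore hope for a classification version of the theorem of \citet{dl96}. To our knowledge, this question has not been answered.

We answer it in the negative and find the order of the unavoidable remainder. Our lower bound holds for all learning procedures and uses a fixed distribution, on which the best $k$-NN rule is fast at every large sample size. Our matching upper bound holds for an ordinary $k$-NN rule trained on all the data. When the best rule converges at a stretched exponential rate, it improves the logarithm in the data splitting bound to an iterated logarithm.

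Section~\ref{problem} states the problem. Section~\ref{across} relates different sample sizes and defines the price of choosing $k$. Section~\ref{method} presents the method and the theorems, and Section~\ref{remarks} discusses their limits. The proofs follow.

\section{Problem}\label{problem}

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d., with $X\in\mathbb R^d$ and $Y\in\{-1,1\}$. Write $\mu$ for the distribution of $X$ and $f(x)=E(Y\mid X=x)$. The Bayes classifier is $g^*=\sgn f$, where $\sgn0=1$. The excess risk of a classifier $g$ is
\begin{equation}\label{excess}
\ex(g)=P(g(X)\ne Y)-P(g^*(X)\ne Y)=\int|f|\,\one(g\ne g^*)\,d\mu .
\end{equation}
A \emph{procedure} is a sequence $(\widehat g_n)$ of measurable, possibly randomized, classifiers built from the first $n$ observations.

For $I\subset\{1,\dots,n\}$ and odd $k\le|I|$, let $g_{I,k}(x)$ be the majority label of the $k$ observations in $I$ closest to $x$. Distances are Euclidean, and ties are broken in favor of the smaller index. We write $g_{n,k}$ when $I$ is the whole sample. The oracle risk is
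\[
R_n^*=\min_{k\le n,\ k\text{ odd}}E\,\ex(g_{n,k}).
\]
Allowing even $k$, with split votes decided by a fair coin, changes $R_n^*$ by at most a factor of two. Indeed, the rule with $2j$ neighbors agrees with the rule with $2j-1$ neighbors with conditional probability at least $1/2$.

We want to know how fast $E\,\ex(\widehat g_n)$ can be guaranteed to decrease when $R_n^*=O(r_n)$. The distribution is fixed as $n$ grows, and the constants in $O(\cdot)$ may depend on it. We use the margin condition of \citet{tsybakov04}.

\begin{condition}[Margin]\label{margin}
For some $\alpha\in[0,\infty)$ and $B<\infty$, we have $\mu(|f|\le t)\le Bt^\alpha$ for all $t>0$.
\end{condition}

Every distribution satisfies Condition~\ref{margin} with $\alpha=0$. Throughout, $\beta=(1+\alpha)/(2+\alpha)\in[1/2,1)$.

\begin{definition}[Attainable rate]
A sequence $(r_n)$ is $\alpha$-attainable if one procedure has $E\,\ex(\widehat g_n)=O(r_n)$ for every distribution that satisfies Condition~\ref{margin} with exponent $\alpha$ and has $R_n^*=O(r_n)$.
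\end{definition}

\section{Neighbor Rules at Different Sample Sizes}\label{across}

\subsection{A transfer inequality}

CV evaluates a rule at a reduced sample size. The risk of a nearest neighbor rule need not decrease with the sample size \citep[Section 6.8]{dgl96}, so refitting on all the data needs justification.

Let $k=2j-1\le m\le n$. Let $\tau$ be the $j$-th smallest element of a uniformly random $m$-subset of $\{1,\dots,n\}$, and define
\begin{equation}\label{rescale}
K_n(m,k)=2\min\{s:P(\tau\le s)\ge1/2\}-1 .
\end{equation}
This odd integer does not depend on the data. It is a median version of the proportional rescaling $kn/m$.

\begin{proposition}[Transfer to the full sample]\label{transfer}
Let $K=K_n(m,k)$. Then $K\le n$. For every sample and every $x$, at least one quarter of the $m$-subsets $I$ satisfy $g_{I,k}(x)=g_{n,K}(x)$. Consequently,
\begin{equation}\label{four}
\ex(g_{n,K})\le4\binom nm^{-1}\sum_{|I|=m}\ex(g_{I,k}),
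\end{equation}
and $R_n^*\le4R_m^*$ for all $m\le n$ and all distributions.
\end{proposition}

Inequality~\eqref{four} holds for every sample. It therefore remains valid when $m$ and $k$ are chosen from the data.

\subsection{The price sequence}

\begin{condition}[Oracle rate]\label{rate}
The sequence $(r_n)$ is positive, nonincreasing and tends to zero. For some $\gamma\in(0,1)$, we have $r_n\ge\exp(-n^\gamma)$ for all large $n$.
\end{condition}

\begin{definition}[Price]\label{price}
For $n\ge4$, let $M_n$ be the smallest integer $m\ge2$ such that $r_m\le(\log m/n)^\beta$ or $m=\lfloor n/2\rfloor$. The price associated with $(r_n)$ and $\alpha$ is
\[
\psi_n=\left(\frac{\log M_n}{n}\right)^\beta .
\]
\end{definition}

Note that $M_n\to\infty$. Three examples are as follows.
\begin{center}
\begin{tabular}{ll}\hline
Oracle rate $r_n$ & Order of $\psi_n$\\\hline
$n^{-a}$, $a>0$ & $(\log n/n)^\beta$\\
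$\exp(-(\log n)^a)$, $a>1$ & $((\log n)^{1/a}/n)^\beta$\\
$\exp(-n^\gamma)$, $0<\gamma<1$ & $(\log\log n/n)^\beta$\\\hline
\end{tabular}
\end{center}

\section{Method and Main Result}\label{method}

Section~\ref{rcv} defines the selector, and Section~\ref{theorems} gives the lower and upper bounds. Section~\ref{example} treats a smooth example on the line. Section~\ref{adaptive} removes the need to specify the training size.

\subsection{Rescaled cross-validation}\label{rcv}

For a training size $m\le n/2$ and odd $k\le m$, the leave-$(n-m)$-out error is
\[
\CV(m,k)=\binom nm^{-1}\sum_{|I|=m}\frac1{n-m}\sum_{i\notin I}\one(g_{I,k}(X_i)\ne Y_i).
\]
Let $\widehat k_m$ be its smallest minimizer in $k$. \emph{Rescaled CV} uses $\widehat K_m=K_n(m,\widehat k_m)$ neighbors on the whole sample.

\subsection{The main theorems}\label{theorems}

\begin{theorem}[The price must be paid]\label{lower}
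Let $d\ge2$ and $\alpha\ge0$. Let $(r_n)$ satisfy Condition~\ref{rate}, and let $\mathbb S$ be an infinite set of positive integers. There is a probability measure $\mu$ on $\mathbb R^d$ with the following property. For every procedure, there is a distribution with marginal $\mu$ that satisfies Condition~\ref{margin} with exponent $\alpha$ and for which
\begin{description}
\item[(i)] $R_n^*\le r_n$ for all sufficiently large $n$;
\item[(ii)] $E\,\ex(\widehat g_n)\ge c\,\psi_n$ for infinitely many $n\in\mathbb S$.
\end{description}
The constant $c>0$ depends only on $\gamma$.
\end{theorem}

The procedure may know $\mu$, $\alpha$ and $(r_n)$. It may use weights or a local choice of $k$, and it need not use neighbors at all.

\begin{theorem}[Oracle inequality for rescaled CV]\label{upper}
Under Condition~\ref{margin}, for every $d$ and $2\le m\le n/2$,
\[
E\,\ex(g_{n,\widehat K_m})\le8R_m^*+4(B+8)\left(\frac{\log m}{n}\right)^\beta .
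\]
In particular, if $R_n^*=O(r_n)$ and Condition~\ref{rate} holds, the choice $m=M_n$ gives expected excess risk $O(r_{\lfloor n/2\rfloor}+\psi_n)$.
\end{theorem}

Thus, whenever $r_{\lfloor n/2\rfloor}=O(\psi_n)$, the best rate that can be guaranteed in dimension $d\ge2$ is exactly $\psi_n$. The two theorems also characterize the attainable rates.

\begin{corollary}[Attainable rates]\label{threshold}
Let $d\ge2$. Let $(r_n)$ be positive, nonincreasing and tend to zero, with $r_{\lfloor n/2\rfloor}=O(r_n)$. Then $(r_n)$ is $\alpha$-attainable if and only if $(\log n/n)^\beta=O(r_n)$. In that case, rescaled CV with $m=\lfloor n/2\rfloor$ attains it.
\end{corollary}

For example, without a margin condition, the rate $\sqrt{\log n/n}$ is attainable and the rate $n^{-1/2}$ is not.

The proof of Theorem~\ref{lower} places harder and harder testing problems in one distribution. This scheme goes back to \citet{devroye82} and \citet{antos98}, and each testing problem is a standard Assouad hypercube \citep[see, e.g.,][]{audibert07}. Two further steps are needed here. First, we arrange the labels so that varying $k$ realizes every vertex of the hypercube, long before the correct vertex can be learned. Second, when $\alpha=0$, we move the signal of each problem onto a small set. This lets every later problem use a region of mass bounded away from zero, and it is why (ii) contains no factor tending to zero.

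\subsection{An example with a uniform design and a smooth regression function}\label{example}

The marginal in Theorem~\ref{lower} is singular. A slightly weaker conclusion holds under a regular design in dimension one.

\begin{proposition}[Smooth example]\label{smooth}
Let $X$ be uniform on $[0,1]$, let $\gamma\in(0,1)$, and let $\epsilon_n>0$ tend to zero. For every procedure, there is an infinitely differentiable $f$ such that $R_n^*\le\exp(-n^\gamma)$ for all large $n$, while $E\,\ex(\widehat g_n)\ge\epsilon_n/\sqrt n$ for infinitely many $n$.
\end{proposition}

Hence, in every dimension, no procedure has $E\,\ex(\widehat g_n)=O(R_n^*)$ for all distributions. The proof realizes nested thresholds by $k$-NN rules. Nested thresholds are the basic example of an infinite Littlestone tree in the theory of universal learning \citep{bousquet21}.

\subsection{A data-driven training size}\label{adaptive}

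The size $M_n$ depends on $(r_n)$ and $\alpha$. We remove this dependence by pairwise comparisons along nested sets of candidates, in the spirit of \citet{tsybakov04} and \citet{arlot11}.

A \emph{candidate} is a pair $a=(m,k)$ with $k$ odd and $k\le m\le n/2$. For a permutation $\pi$ of $\{1,\dots,n\}$, put $g_a^\pi=g_{\{\pi(1),\dots,\pi(m)\},k}$. Let $V_\pi$ consist of the last $n_v=\lceil n/2\rceil$ entries of $\pi$. Define
\[
\widehat D(a,b)=\frac1{n!}\sum_\pi\frac1{n_v}\sum_{i\in V_\pi}\one\bigl(g_a^\pi(X_i)\ne g_b^\pi(X_i)\bigr).
\]
Let $n\ge16$ and $\Lambda=\{2^{-i}:1\le i\le\log n\}$. Put $L_j=2^j\log\log n$ for $0\le j\le J$, where $J$ is the first index with $e^{L_J}\ge n/2$. Let $\mathcal M_j$ be the set of candidates with $m\le e^{L_j}$, and let $a_j$ minimize $\CV$ over $\mathcal M_j$. Start with $b_0=a_0$. For $j=1,\dots,J$, set $b_j=a_j$ if
\begin{equation}\label{test}
\CV(b_{j-1})-\CV(a_j)>\min_{\lambda\in\Lambda}\left\{\lambda\widehat D(a_j,b_{j-1})+\frac{14L_j}{n\lambda}\right\},
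\end{equation}
and set $b_j=b_{j-1}$ otherwise. Finally, let $\widehat K=K_n(b_J)$.

\begin{theorem}[One selector for all rates and margins]\label{single}
Under Condition~\ref{margin}, there is a constant $C$, depending only on $\alpha$ and $B$, such that
\[
E\,\ex(g_{n,\widehat K})\le\min_{m\le n/2}\left\{12R_m^*+C\left(\frac{\log m+\log\log n}{n}\right)^\beta\right\}.
\]
In particular, $E\,\ex(g_{n,\widehat K})=O(r_{\lfloor n/2\rfloor}+\psi_n)$ whenever $R_n^*=O(r_n)$ and Condition~\ref{rate} holds.
\end{theorem}

\section{Concluding Remarks}\label{remarks}

The number of neighbors is a single tuning parameter, but choosing it can be as hard as choosing among polynomially many unrelated classifiers, even at a fixed distribution. When the best rule converges very quickly, the optimal rate is obtained by training on a small subsample, validating on the rest and rescaling. A dominant validation part also arises, for a different reason, in the consistent comparison of classifiers \citep{yang06}.

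Several questions are not settled here. We have not determined the exact price in dimension one, or for oracle rates faster than $\exp(-n^\gamma)$ for every $\gamma<1$. Our upper bounds compare with the oracle at sizes $m\le n/2$, so they identify rates but not leading constants. We have also not studied how many random splittings are needed to approximate the complete averages.

\section{Proof of Theorem~\ref{lower}}

We first record two elementary lemmas.

\begin{lemma}\label{ball}
Let $G$ be a closed ball centered at $x$ with $\mu(G)=p$. Suppose that $\sigma E[Y\one(X\in G)]\ge\epsilon>0$ for some $\sigma\in\{-1,1\}$. If $k\le N$ is odd and $|k-Np|\le1$, then
\[
P(g_{N,k}(x)\ne\sigma)\le3\exp(-N\epsilon^2/8).
\]
\end{lemma}

\begin{proof}
Since $\epsilon\le1$, the bound exceeds one when $N\epsilon<4$. Assume $N\epsilon\ge4$. Let $N_G$ be the number of observations in $G$, and let $S_G$ be the sum of their labels. By Hoeffding's inequality, $\sigma S_G>N\epsilon/2$ and $|N_G-Np|<N\epsilon/4$, except on an event of the stated probability. The observations in $G$ are the $N_G$ nearest ones. Hence the sum of the $k$ nearest labels differs from $S_G$ by at most $|k-N_G|\le N\epsilon/4+1\le N\epsilon/2$, and it has sign $\sigma$.
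\end{proof}

\begin{lemma}\label{testing}
Consider two distributions with the same marginal $\mu$ and regression functions $f$ and $\tilde f$, and fix a procedure.
\begin{description}
\item[(a)] The two expected excess risks at sample size $n$ differ by at most $\frac12(n+2)\|f-\tilde f\|_{L_1(\mu)}$.
\item[(b)] Suppose that $\tilde f=-f$ on a set $A$ and $\tilde f=f$ elsewhere. Suppose also that $|f|\le1/8$ on $A$ and $n\int_Af^2d\mu\le1/5$. Restrict the integral in \eqref{excess} to $A$. Then the two expected restricted excess risks sum to at least $\frac12\int_A|f|\,d\mu$.
\end{description}
\end{lemma}

\begin{proof}
The total variation distance between the two distributions is $\frac12\|f-\tilde f\|_{L_1(\mu)}$. The expected error probabilities differ by at most $n+1$ times this distance, and the Bayes risks differ by at most this distance. This proves (a).

In (b), the Kullback--Leibler divergence between the sample distributions is
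\[
n\int_A|f|\log\frac{1+|f|}{1-|f|}\,d\mu\le\frac{16}7\,n\int_Af^2d\mu\le\frac12 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. For any classifier, the two restricted excess risks are nonnegative and sum to $\int_A|f|\,d\mu$. The claim follows.
\end{proof}

It suffices to prove the theorem for $d=2$.

\paragraph{Step 1: parameters.}
Fix an integer $\kappa\ge9/(1-\gamma)$. For large $n$, let $v(n)$ be the largest power of two with $2^{\kappa v(n)}<M_n$. Then $v(n)\to\infty$, $v(n)/n\to0$ and $\log M_n\le2\kappa v(n)$. Given $n_1<n_2<\cdots$ in $\mathbb S$, put
\[
v_q=v(n_q),\quad N_q=2^{\kappa v_q},\quad\ell_q=8^{-v_q},\quad\delta_q=(v_q/n_q)^{1/(2+\alpha)},\quad\Delta_q=\delta_q^{1+\alpha},
\]
and let $n_0=\ell_0=\delta_0=1$. Choose each $n_q$ so large that
\begin{align}
&v_q\ge n_{q-1},\qquad\delta_q\le\min(2^{-q-2},\delta_{q-1}/2),\qquad\delta_q^\alpha\le\delta_{q-1}^\alpha/2\ \text{ if }\alpha>0,\label{g1}\\
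&\prod_{i=1}^q(2v_i+1)\le2^{v_q},\qquad s_q:=\frac{\ell_{q-1}}{2v_q+2}\ge10\cdot2^{v_q}\ell_q .\label{g2}
\end{align}
We have $\Delta_q=(v_q/n_q)^\beta$ and $2^{9v_q}\le N_q<M_{n_q}\le n_q$. By Definition~\ref{price}, $r_{N_q}>(\log N_q/n_q)^\beta$. Therefore,
\begin{equation}\label{delta}
\Delta_q\le r_{N_q},\qquad 1/n_q\le\Delta_q\le2^{-v_q},\qquad\psi_{n_q}\le2\kappa\Delta_q .
\end{equation}

\paragraph{Step 2: the marginal.}
We build a tree of intervals with root $[0,1]$. An interval $[c,c+\ell_{q-1}]$ of depth $q-1$ has $2v_q+1$ children of length $\ell_q$. They are indexed by $i=-v_q,\dots,v_q$, and child $i$ has left endpoint $c+(i+v_q+1)s_q$. Let $\Gamma$ be the set of points that lie in an interval of every depth. Identify each $z\in\Gamma$ with its sequence of indices $(z_1,z_2,\dots)$. Define a probability measure $\nu$ on $\Gamma$ as follows.
\begin{itemize}
\item If $\alpha=0$, the indices are independent, and $z_q$ is uniform on $\{\pm1,\dots,\pm v_q\}$.
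\item If $\alpha>0$, exactly one index is nonzero. It is $z_q$ with probability $\delta_q^\alpha$ for $q\ge2$, and $z_1$ with the remaining probability. Given its position $q$, its value is uniform on $\{\pm1,\dots,\pm v_q\}$.
\end{itemize}
Let $U$ be uniform on $[0,1]$ and $Z\sim\nu$. The marginal $\mu$ is the mixture of the distributions of $(U,2)$, $(U,-2)$ and $(Z,0)$, with weights $2/5$, $2/5$ and $1/5$. We call these the two outer segments and the middle segment. The regression function will have the form
\[
f(u,2)=\tfrac12+H'(u),\qquad f(u,-2)=-\tfrac12+H'(u),\qquad f(z,0)=\varphi(z),
\]
where $H$ is Lipschitz with $|H'|\le1/4$, $|\varphi|\le1$ and $\int\varphi\,d\nu=0$.

\paragraph{Step 3: one stage of the construction.}
Start with $H=0$ and $\varphi=0$. Each stage has a depth $q$, and the first has depth one. At the start of a stage, $\varphi$ depends only on $z_1,\dots,z_{q-1}$. Write $v=v_q$ and $\ell=\ell_q$, and define
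\[
A_i=\{z\in\Gamma:\varphi(z)=0,\ z_q=i\},\qquad i=\pm1,\dots,\pm v .
\]
The sets $A_i$ have equal $\nu$-measure, and for $q\ge2$ their union $A$ satisfies
\begin{equation}\label{mass}
\delta_q^\alpha/2\le\nu(A)\le\delta_q^\alpha .
\end{equation}
We verify these properties at the end of this step. For $\omega\in\{-1,1\}^v$, let
\[
\varphi_\omega=\varphi+\delta_q\sum_{i=1}^v\omega_i(\one_{A_i}-\one_{A_{-i}}).
\]
This function has $\nu$-integral zero. It is constant on $T\cap\Gamma$ for each interval $T$ of depth $q$, and we denote its sign there by $\sigma(T,\omega)$.

Enumerate the vectors $\omega$ by $t(\omega)\in\{1,\dots,2^v\}$, and put $w_\omega=4t(\omega)\ell$. For every $T=[c,c+\ell]$ of depth $q$ and every $\omega$, add a trapezoid to $H$. It equals $\sigma(T,\omega)\ell/4$ on $T+w_\omega$ and goes linearly to zero over a length $\ell$ on each side.

The trapezoids attached to $T$ have disjoint supports in $[c+3\ell,c+5\cdot2^v\ell]$. By \eqref{g2}, they lie inside the parent of $T$ and outside all intervals of depth $q$. Trapezoids of earlier stages lie outside that parent, and those of later stages will lie inside intervals of depth $q$. Thus all supports are disjoint, and $|H'|\le1/4$. Moreover, $T-w_\omega\subset[c-4\cdot2^v\ell,c-3\ell]$. By \eqref{g2}, this interval lies in the parent of $T$ and meets no interval of depth $q$ and no trapezoid. Consequently, at this and all later stages,
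\begin{equation}\label{vote}
H(z+w_\omega)-H(z-w_\omega)=\sigma(T,\omega)\ell/4\qquad\text{for all }z\in T\text{ and all }\omega .
\end{equation}

The updated $H$ contains the trapezoids for all $\omega$. Consider the $2^v$ distributions given by this $H$ and the functions $\varphi_\omega$. Suppose $q\ge2$. Flipping $\omega_i$ negates the regression function on $(A_i\cup A_{-i})\times\{0\}$, and
\[
n_q\delta_q^2\,\frac{\nu(A)}{5v}\le\frac{n_q\delta_q^{2+\alpha}}{5v}=\frac15 .
\]
Apply Lemma~\ref{testing}(b) to each such pair, average over $\omega$ and sum over $i$. For some $\omega$, the expected excess risk of the procedure at sample size $n_q$ is at least $\delta_q\nu(A)/20\ge\Delta_q/40$. We fix this $\omega$. At the first stage, we fix any $\omega$.

If $\alpha>0$, replace $\varphi$ by $\varphi_\omega$ and pass to depth $q+1$. In this case, each $A_i$ contains exactly one atom of $\nu$, namely the one with $z_q=i$. The sets therefore have equal measure, and \eqref{mass} holds.

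If $\alpha=0$, we first move the new signal onto a small set. Let $\theta=2^{-q-1}$. For $q'>q$ so large that $\theta v_{q'}$ is an integer, define
\[
\chi_{q'}(z)=\theta^{-1}\one(|z_{q'}|\le\theta v_{q'}),\qquad\varphi^{(q')}=\varphi+(\varphi_\omega-\varphi)\chi_{q'} .
\]
By \eqref{g1}, the new values are at most $1/2$ in absolute value. The functions $\chi_{q'}$ are independent under $\nu$, have mean one and are bounded by $1/\theta$. Hence $\varphi^{(q')}\to\varphi_\omega$ weakly in $L_2(\nu)$ as $q'\to\infty$. With $n=n_q$, the expected error probability of the procedure is
\[
\sum_{y_0,\dots,y_n}\int\Psi(x_0,y_0,\dots,x_n,y_n)\prod_{i=0}^n\frac{1+y_if(x_i)}2\,d\mu^{n+1},
\]
where $\Psi\in[0,1]$ does not depend on $f$. Tensor products of bounded weakly convergent sequences converge weakly, as one sees by testing against product functions. Thus the expected error probability under $\varphi^{(q')}$ converges to that under $\varphi_\omega$.

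Since $z_{q'}$ is independent of $z_1,\dots,z_q$, we also have $\int|\varphi^{(q')}|\,d\nu=\int|\varphi_\omega|\,d\nu$ and $\int\varphi^{(q')}d\nu=0$. The Bayes risk $\frac12(1-\int|f|\,d\mu)$ is therefore unchanged. For $q\ge2$, we can thus fix $q'$ such that the expected excess risk at $n_q$ is at least $\Delta_q/50$. At the first stage, we fix any admissible $q'$. Replace $\varphi$ by $\varphi^{(q')}$ and pass to depth $q'+1$.

This stage reduces $\nu(\varphi=0)$ by at most $2^{-q-1}$, so $\nu(\varphi=0)\ge1/2$ throughout. At each depth $q$ that is used, the set $\{\varphi=0\}$ is independent of $z_q$. Hence the $A_i$ have equal measure, and \eqref{mass} holds.

\paragraph{Step 4: the limiting distribution.}
A nonzero value of $\varphi$ is never changed by a later stage, and the trapezoids have disjoint supports. The construction therefore defines a limiting regression function $f$.

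A stage of depth $q\ge2$ adds at most $4^{v_q}$ trapezoids. It changes $H'$ by at most $4^{v_q}\ell_q/2\le2^{-v_q}$ in $L_1[0,1]$. It changes $\varphi$ by at most $\Delta_q\le2^{-v_q}$ in $L_1(\nu)$. So the convergence also holds in $L_1(\mu)$, and $\int\varphi\,d\nu=0$ in the limit. By \eqref{g1}, all stages after the one of depth $q$ together change $f$ by at most $2^{1-n_q}$ in $L_1(\mu)$. Lemma~\ref{testing}(a) and \eqref{delta} give
\[
E\,\ex(\widehat g_{n_q})\ge\frac{\Delta_q}{50}-(n_q+2)2^{-n_q}\ge\frac{\Delta_q}{100}\ge\frac{\psi_{n_q}}{200\kappa}
\]
for every sufficiently large depth $q$ that is used. This proves (ii).

If $\alpha>0$, then $|f|\ge1/4$ on the outer segments, and $|f|=\delta_q$ on the atoms with $z_q\ne0$. By \eqref{g1}, $\mu(|f|\le t)\le2t^\alpha/5$ for $t<\delta_1$. Hence Condition~\ref{margin} holds with $B=\delta_1^{-\alpha}$.

\paragraph{Step 5: the oracle risk.}
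Consider a stage of depth $q$ with selected vector $\omega$, and let $q^+$ be the depth of the next stage. Put $p=1/5+8w_\omega/5$. By \eqref{g2}, $w_\omega\le0.4s_q\le0.1$, so $p<2/5$. For $N\ge N_q$, take an odd $k$ with $|k-Np|\le1$.

Let $z\in T\cap\Gamma$, where $T$ has depth $q$. The closed ball $G$ with center $(z,0)$ and radius $(4+w_\omega^2)^{1/2}$ contains the whole middle segment. It meets each outer segment in the interval $[z-w_\omega,z+w_\omega]\subset[0,1]$. Thus $\mu(G)=p$, and \eqref{vote} gives
\[
E[Y\one(X\in G)]=\frac15\int\varphi\,d\nu+\frac45\bigl(H(z+w_\omega)-H(z-w_\omega)\bigr)=\sigma(T,\omega)\frac{\ell_q}5 .
\]
If $z$ received a nonzero value at this stage or earlier, then $\sigma(T,\omega)$ is its Bayes label.

A point $x$ of an outer segment is the center of a ball $G$ with radius at most one and $\mu(G)=p$. This ball meets no other segment, so $g^*(x)E[Y\one(X\in G)]\ge p/4\ge\ell_q/5$.

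We apply Lemma~\ref{ball} to these two kinds of points. The points that receive their values at later stages contribute at most $\frac15\sum_{i\ge q^+}\Delta_i$ to \eqref{excess}, and those with $\varphi=0$ contribute nothing. Hence
\[
R_N^*\le3\exp(-N\ell_q^2/200)+\tfrac25\Delta_{q^+}.
\]
Suppose $N_q\le N<N_{q^+}$. Then $N^{1-\gamma}\ge2^{9v_q}=\ell_q^{-3}$, so $N\ell_q^2\ge N^\gamma/\ell_q$. By Condition~\ref{rate}, the first term is at most $r_N/2$ when $q$ is large. By \eqref{delta}, $\Delta_{q^+}\le r_{N_{q^+}}\le r_N$. Thus $R_N^*\le r_N$. These ranges cover all large $N$, which proves (i). \qed

\section{Proof of Proposition~\ref{transfer}}

Write $K=2s-1$, and let $I$ be a uniformly random $m$-subset. Let $\tau$ and $\tau'$ be its $j$-th smallest and $j$-th largest elements. Since $2j-1\le m$, we have $\tau+(n+1-\tau')\le n+1$. The two summands have the same distribution, so $P(\tau\le(n+1)/2)\ge1/2$. Hence $K\le n$.

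Fix the sample and $x$, and put $y=g_{n,K}(x)$. Among the $K$ nearest observations, choose a set $A$ of $s$ observations with label $y$. Let $A'$ consist of the other $s-1$. We claim that
\begin{equation}\label{event}
|I\cap A|\ge j\quad\text{and}\quad|I\cap A'|\le j-1
\end{equation}
imply $g_{I,k}(x)=y$. If $|I\cap(A\cup A')|\ge k$, then the $k$ nearest members of $I$ lie in $A\cup A'$, and at most $j-1$ of them lie in $A'$. Otherwise, the $k$ nearest members of $I$ include all of $I\cap A$. In either case, at least $j$ of them have label $y$.

By \eqref{rescale},
\[
P(|I\cap A|\ge j)=P(\tau\le s)\ge\tfrac12,\qquad P(|I\cap A'|\le j-1)=P(\tau>s-1)>\tfrac12 .
\]
Given $|I\cap A|=i$, the variable $|I\cap A'|$ counts the successes in $m-i$ draws without replacement from the complement of $A$. The conditional probability that it is at most $j-1$ is therefore nondecreasing in $i$. Two nondecreasing functions of one random variable have nonnegative covariance. Hence \eqref{event} has probability at least $1/4$.

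It follows that $\one(g_{n,K}(x)\ne g^*(x))\le4P_I(g_{I,k}(x)\ne g^*(x))$. Integrating against $|f|\,d\mu$ gives \eqref{four}. For each fixed $I$, the classifier $g_{I,k}$ has the same distribution as $g_{m,k}$. Taking expectations gives $R_n^*\le4R_m^*$. \qed

\section{Proofs of Theorems~\ref{upper} and \ref{single}}

We use the notation of Section~\ref{adaptive}. For a candidate $a=(m,k)$, define
\[
e_a=\frac1{n!}\sum_\pi\ex(g_a^\pi),\qquad d_a=\frac1{n!}\sum_\pi\mu(g_a^\pi\ne g^*),\qquad\widehat e_a=\CV(a)-\frac1n\sum_{i=1}^n\one(g^*(X_i)\ne Y_i).
\]
Let $W_{a,i}^\pi=\one(g_a^\pi(X_i)\ne Y_i)-\one(g^*(X_i)\ne Y_i)$. By symmetry, $\widehat e_a$ is the average over $\pi$ of $n_v^{-1}\sum_{i\in V_\pi}W_{a,i}^\pi$. In particular, $E\widehat e_a=Ee_a=E\,\ex(g_{m,k})$. Proposition~\ref{transfer} gives
\begin{equation}\label{refit}
\ex(g_{n,K_n(a)})\le4e_a .
\end{equation}
Splitting according to whether $|f|\le t$, Condition~\ref{margin} gives
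\begin{equation}\label{variance}
d_a\le Bt^\alpha+e_a/t\qquad\text{for all }t>0 .
\end{equation}

\begin{lemma}\label{mgf}
Let $a$ and $b$ be candidates, and let $0<\lambda\le1/2$. Each of the following four variables $Q$ satisfies $E\exp(n_vQ)\le1$:
\[
\pm\lambda(\widehat e_a-e_a)-\lambda^2d_a,\qquad\widehat D(a,b)-2(d_a+d_b),\qquad\lambda(e_a-e_b-\widehat e_a+\widehat e_b)-\lambda^2\widehat D(a,b).
\]
\end{lemma}

\begin{proof}
Each variable is an average over $\pi$. By Jensen's inequality, as in \citet{hoeffding63}, it suffices to treat one $\pi$. Condition on the observations outside $V_\pi$. The validation terms are then i.i.d., so it suffices to treat one term.

The variable $W=W_{a,i}^\pi$ has mean $\ex(g_a^\pi)$ and second moment $\mu(g_a^\pi\ne g^*)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $Ee^{\pm\lambda W}\le\exp(\pm\lambda EW+\lambda^2EW^2)$. This proves the first two bounds.

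Now let $W=W_{a,i}^\pi-W_{b,i}^\pi$. Then $W^2$ is the indicator that the two classifiers disagree at $X_i$. We have $Ee^{W^2}\le\exp(2EW^2)$ and $EW^2\le\mu(g_a^\pi\ne g^*)+\mu(g_b^\pi\ne g^*)$, which proves the third bound. For the last one, we use $e^{x-x^2}\le1+x$ for $x\ge-1/2$ \citep{cesa07}. It gives $E\exp(-\lambda W-\lambda^2W^2)\le\exp(-\lambda EW)$.
\end{proof}

\paragraph{Proof of Theorem~\ref{upper}.}
Put $t=(\log m/n)^{1/(2+\alpha)}$ and $\lambda=t/2$. Let $\xi$ be the maximum of $n_v\lambda(e_a-\widehat e_a-\lambda d_a)$ over the candidates with training size $m$. There are at most $m$ of them, so Lemma~\ref{mgf} gives $E\xi\le\log Ee^\xi\le\log m$. For $\widehat a=(m,\widehat k_m)$, inequality~\eqref{variance} yields
\[
\frac{e_{\widehat a}}2\le\widehat e_{\widehat a}+\frac B2t^{1+\alpha}+\frac{\xi}{n_v\lambda}.
\]
Since $\widehat a$ minimizes $\widehat e_a$ among these candidates, $E\widehat e_{\widehat a}\le R_m^*$. Also, $\log m/(n_v\lambda)\le4t^{1+\alpha}$. Thus $Ee_{\widehat a}\le2R_m^*+(B+8)t^{1+\alpha}$, and \eqref{refit} gives the stated inequality. The last assertion follows from $M_n\to\infty$ and $r_{M_n}\le r_{\lfloor n/2\rfloor}+\psi_n$. \qed

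\paragraph{Proof of Theorem~\ref{single}.}
Let $\xi$ be the smallest nonnegative number such that $n_vQ\le6L_j+\xi$ for every $j$ and every variable $Q$ of Lemma~\ref{mgf} with $a,b\in\mathcal M_j$ and $\lambda\in\Lambda$. Since $|\mathcal M_j|\le e^{2L_j}$, $|\Lambda|\le e^{L_0}$ and $L_0\ge1$, a union bound gives
\[
P(\xi>x)\le\sum_j4e^{-L_j-x}\le3e^{-x}\qquad\text{for }x\ge0 .
\]
Hence $E\xi\le3$. Put $\rho_j=((L_j+\xi)/n)^\beta$. Below, $C$ denotes constants that depend only on $\alpha$ and $B$. We first show that
\begin{equation}\label{level}
e_{b_j}\le3\min_{a\in\mathcal M_j}e_a+C\rho_j\qquad\text{for every }j .
\end{equation}
This is immediate if $L_j+\xi>n$. Otherwise, $((L_j+\xi)/n)^{1/(2+\alpha)}$ lies in $[n^{-1/2},1]$, and some $\lambda\in\Lambda$ is within a factor of two of it. Taking $t=8\lambda$ in \eqref{variance} gives $\lambda d_a\le e_a/8+C\rho_j$. By the definition of $\xi$, all $a,b\in\mathcal M_j$ then satisfy
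\[
|\widehat e_a-e_a|\le\frac{e_a}8+C\rho_j,\qquad\lambda\widehat D(a,b)+\frac{14L_j}{n\lambda}\le\frac{e_a+e_b}4+C\rho_j .
\]
The first inequality gives $e_{a_j}\le\frac97\min_{a\in\mathcal M_j}e_a+C\rho_j$, which proves \eqref{level} when $b_j=a_j$. If \eqref{test} fails, then $b_j=b_{j-1}\in\mathcal M_j$, and the two inequalities give $\frac58e_{b_j}\le\frac{11}8e_{a_j}+C\rho_j$. Since $\frac{11}5\cdot\frac97<3$, this proves \eqref{level} in general.

Next, suppose that $L_j\ge\xi$ and that \eqref{test} holds. Let $\lambda$ attain the minimum in \eqref{test}. The last variable of Lemma~\ref{mgf} gives
\[
e_{a_j}-e_{b_{j-1}}\le\CV(a_j)-\CV(b_{j-1})+\lambda\widehat D(a_j,b_{j-1})+\frac{14L_j}{n\lambda}<0 .
\]
Thus $e_{b_j}\le e_{b_{j-1}}$ whenever $L_j\ge\xi$.

Fix $m\le n/2$, and let $a^*=(m,k)$ attain $R_m^*$. Let $j^*$ be the first index with $a^*\in\mathcal M_{j^*}$. Then $L_{j^*}\le\max(\log\log n,2\log m)$. Let $j'$ be the largest element of $\{j^*\}\cup\{j\le J:L_j<\xi\}$. The value $e_{b_j}$ does not increase after step $j'$, and $L_{j'}\le\max(L_{j^*},\xi)$. By \eqref{level},
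\[
e_{b_J}\le e_{b_{j'}}\le3e_{a^*}+C\left(\frac{L_{j^*}+\xi}{n}\right)^\beta .
\]
Take expectations, using $E\xi\le3$ and the concavity of $x\mapsto x^\beta$, and apply \eqref{refit}. This proves the oracle inequality.

For the last assertion, take $m=M_n$. If $M_n<\lfloor n/2\rfloor$ and $n$ is large, then $\exp(-M_n^\gamma)\le r_{M_n}\le n^{-1/3}$. So in all cases, $\log\log n=O(\log M_n)$. The assertion now follows as in Theorem~\ref{upper}. \qed

\section{Proof of Proposition~\ref{smooth}}

Let $f_0$ be a smooth nonincreasing function that equals $1/2$ on $[0,0.28]$, zero on $[0.3,0.7]$ and $-1/4$ on $[0.72,1]$. Choose its two transitions to be symmetric about their midpoints. We take $f=f_0+f_1$, where $|f_1|\le1/8$ and $f_1$ is supported in $T_0=[0.525,0.535]$.

Put $\ell_q=3^{-q}/100$. Given an interval $T_{q-1}$ of length $3\ell_q$, let $\phi_q$ be a rescaled copy of a fixed smooth bump, supported in the central ninth of $T_{q-1}$, with $0\le\phi_q\le1$ and $\int\phi_q=\ell_q/6$. Let $\delta_q=(n_q\ell_q)^{-1/2}$. Starting from $n_0=1$, choose $n_q>n_{q-1}$ so large that
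\begin{gather*}
\delta_q\le\min\bigl(\ell_q^{\,q},\,2^{-q-n_{q-1}}\bigr),\qquad\epsilon_{n_q}\le\frac{\sqrt{\ell_q}}{48},\qquad(n_q+2)2^{-n_q}\le\frac1{48}\sqrt{\ell_q/n_q},\\
3\delta_q\exp(-N\ell_q^2/128)\le2^{-q-1}\exp(-N^\gamma)\quad\text{for all }N\ge1 .
\end{gather*}
The last requirement can be met because $\gamma<1$.

At stage $q$, we add $\omega_q\delta_q\phi_q$ to the regression function, where $\omega_q\in\{-1,1\}$. Since $n_q\delta_q^2\int\phi_q^2\le1/6$, Lemma~\ref{testing}(b) provides a sign for which the expected excess risk at $n_q$ is at least $\delta_q\ell_q/24=\sqrt{\ell_q/n_q}/24$. Let $T_q$ be the right third of $T_{q-1}$ if $\omega_q=1$, and the left third otherwise.

Set $f_1=\sum_q\omega_q\delta_q\phi_q$. The supports are disjoint. The $i$-th derivative of the $q$-th term is $O(\ell_q^{\,q-i})$, so $f$ is infinitely differentiable. The stages after $q$ change $f$ by at most $2^{-n_q}$ in $L_1$. By Lemma~\ref{testing}(a),
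\[
E\,\ex(\widehat g_{n_q})\ge\frac1{48}\sqrt{\ell_q/n_q}\ge\frac{\epsilon_{n_q}}{\sqrt{n_q}}\qquad\text{for every }q .
\]

Let $x^*$ be the common point of the intervals $T_q$. On the support of $\phi_q$, we have $\omega_q(x^*-x)\ge\ell_q/3$. Put $w=3x^*-1.29-4\int f_1$, so that $w\in[0.28,0.32]$. For $x\in T_0$,
\[
\int_{x-w}^{x+w}f=\frac{0.29-x+w}2-\frac{x+w-0.71}4+\int f_1=\frac34(x^*-x).
\]
For $x\le0.3$, the ball centered at $x$ with mass $2w$ contains $[0.02,0.28]$ and avoids $[0.7,1]$. The integral of $f$ over it is thus at least $0.06$. In the same way, the corresponding integral is at most $-0.06$ for $x\ge0.7$. Outside $[0,0.3]$, $[0.7,1]$ and the supports of the $\phi_q$, we have $f=0$. Lemma~\ref{ball} with $p=2w$ now gives, for all large $N$,
\[
R_N^*\le3\exp(-0.06^2N/8)+\sum_q3\delta_q\exp(-N\ell_q^2/128)\le\exp(-N^\gamma).
\]
This completes the proof. \qed

\section{Proof of Corollary~\ref{threshold}}

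If $(\log n/n)^\beta=O(r_n)$, then Theorem~\ref{upper} with $m=\lfloor n/2\rfloor$ gives the rate $O(r_n)$.

For the converse, iterating $r_{\lfloor n/2\rfloor}=O(r_n)$ shows that $r_n\ge c_0n^{-a}$ for some $a,c_0>0$. Hence Condition~\ref{rate} holds, and $M_n$ is eventually at least a fixed positive power of $n$. So $\psi_n$ has the same order as $(\log n/n)^\beta$. If $(\log n/n)^\beta$ is not $O(r_n)$, there is an infinite set $\mathbb S$ along which $\psi_n/r_n\to\infty$. Theorem~\ref{lower}, applied with this set, shows that $(r_n)$ is not $\alpha$-attainable. \qed

\end{document}
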